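\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bt}{bt}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ima}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vg}{\mathcal{V}^\star_g}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}

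\begin{document}

\title{Almost monotonic tracking: structural conditions and the exact order of the residual backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Only a narrow class of linear systems admits a linear state feedback that makes every component of the tracking error monotonic from every initial state. We determine when the departure from monotonicity can be made arbitrarily small, and how fast it can decay. The systems considered are right invertible and stabilisable, and have no invariant zero at the origin. In continuous time, the largest backward excursion of the error can be made arbitrarily small, uniformly on bounded sets of initial error states, if and only if for every subset of the outputs the number of open right half-plane zeros of the corresponding subsystem is at most the rank of its feedthrough matrix. If the total backward travel is to be small, each Jordan block of zeros on the imaginary axis must be added to this count. We then find, up to constant factors, the best attainable value of both measures when the closed-loop eigenvalues have modulus at most $M$ and real part at most $-\eta$, for large $M$ and small $\eta$. Without zeros on the imaginary axis, this value is zero, or is bounded away from zero, or has the exact order $M^{-a}$, where $a$ is a structural integer between one and the number of outputs. A discrete-time counterpart is also proved.
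\end{abstract}

\section{Introduction}

After a change of set point, one would like each controlled variable to move towards its target without ever turning back. In most applications this requirement comes with a tolerance: a reversal is harmless if it is small enough. It is therefore useful to know how close to monotonic the responses of a given system can be made.

For single-input single-output (SISO) systems starting at rest, the role of the zeros is well understood. Real non-minimum phase zeros force undershoot \cite{Middleton,Lau}, zeros on the imaginary axis link the size of the error to the settling time \cite{Goodwin}, and the existence, order and speed of controllers with a monotonic step response are studied in \cite{Darbha,Taghavian}. For multi-input multi-output (MIMO) systems, bounds on undershoot and interaction are given in \cite{Johansson}, and an eigenstructure method for avoiding overshoot in \cite{SN}. Ntogramatzidis, Tr\'egou\"et, Schmid and Ferrante \cite{NTSF,NTSF2} characterised the right invertible systems for which one feedback matrix gives a \emph{globally monotonic} response, that is, one that is monotonic in every output from every initial state. They showed that each output must carry at most one closed-loop mode, and used Rado's theorem to turn this into a family of dimension inequalities. The problem was later recast in terms of linear matrix inequalities \cite{GN}, and the inequalities were extended to any prescribed number of modes per output \cite{GNP}.

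These MIMO characterisations concern exact properties, and they say nothing about the size of the violation when the test is failed. The double integrator fails the test of \cite{NTSF}, and so does every strictly proper system with a non-minimum phase zero. As we shall see, the first failure can be made negligible and the second cannot.

The aim of this paper is to separate these situations for every system satisfying the standard tracking assumptions (right invertibility, stabilisability, and no invariant zero at the origin). We measure the \emph{backtracking} of an error component in two ways, by its largest backward excursion and by its total backward travel, and take the worst case over the unit ball of initial error states. Our results for static linear state feedback are the following.
\begin{itemize}
\item Theorem~\ref{th:main} gives necessary and sufficient conditions for each measure to be arbitrarily small. They compare, for every subset of the outputs, a count of zeros with the rank of the feedthrough matrix. The amount by which they are violated is exactly the number of state directions in which backtracking is unavoidable.
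\item Theorem~\ref{th:order} gives matching upper and lower bounds, up to constant factors, for both measures in terms of the closed-loop bandwidth $M$ and the stability margin $\eta$, when $M$ is large and $\eta$ is small. The answer is governed by a two-parameter family of Rado-type conditions, whose strongest member is the condition of \cite{NTSF}.
\item Theorem~\ref{th:disc} is the discrete-time version.
\end{itemize}

The passage from an exact to an approximate problem follows the programme of Willems \cite{Willems}, see also \cite{Trentelman86}. Two ingredients of our construction are classical. One is the use of fast modes along the infinite zero structure, as in the work on bounded peaking \cite{FG,Kimura}. The other is the use of lightly damped modes next to imaginary zeros, see \cite{Scherer,Lin}. It is also known that minimum phase SISO systems can be controlled with arbitrarily small overshoot \cite{MD}. What we add is the way in which these almost invisible modes compete with the monotonic ones for the outputs of a MIMO system with unstable zeros, together with the converse results and the exact orders. We are not aware of earlier results of this kind.

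{\bf Notation.} We write $[p]=\{1,\ldots,p\}$, and $|I|$ for the cardinality of a set $I$. The canonical basis of $\R^p$ is $e_1,\ldots,e_p$, and $\mathbb{I}$ is an identity matrix. The spectrum of $A$ is $\sigma(A)$, and $\langle A,b\rangle$ is the smallest $A$-invariant subspace containing $b$. Real spaces and maps are complexified when needed, without change of notation. For a function $f$ on $[0,\infty)$, $\|f\|_\infty$ is its supremum norm, $\TV(f)$ its total variation and $\hat f$ its Laplace transform. We write $f\asymp g$ if $c_1g\le f\le c_2g$ for positive constants that depend only on the system. For $M>1>\eta>0$ we set $M^{-\infty}=\eta^\infty=0$.

\section{Problem formulation}

Until Section~\ref{sec:disc} time is continuous. Consider
\[
\Sigma:\qquad \dot x=Ax+Bu,\qquad y=Cx+Du,
\]
with $x\in\X=\R^n$, $u\in\R^m$ and $y\in\Y=\R^p$, and its Rosenbrock matrix $P_\Sigma(\lambda)=\left[\begin{smallmatrix}A-\lambda\mathbb{I}&B\\ C&D\end{smallmatrix}\right]$. The following is assumed throughout.

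\begin{assumption}\label{ass}
$\Sigma$ is right invertible and stabilisable, and has no invariant zero at the origin.
\end{assumption}

Thus $P_\Sigma(\lambda)$ has full row rank except at the invariant zeros. For a constant reference $r$ we can solve $Ax_{\rm ss}+Bu_{\rm ss}=0$, $Cx_{\rm ss}+Du_{\rm ss}=r$. With the control $u=F(x-x_{\rm ss})+u_{\rm ss}$, the error state $\xi=x-x_{\rm ss}$ and the tracking error $\epsilon=y-r$ obey
\begin{equation}\label{eq:cl}
\dot\xi=(A+BF)\xi,\qquad \epsilon=(C+DF)\xi,\qquad \xi(0)=\xi_0 .
\end{equation}

\subsection{Measuring the departure from monotonicity}

For a continuously differentiable scalar function $f$ tending to zero, define
\[
\bt_\infty(f)=\min_{\pm}\ \sup_{0\le s\le t}\ \pm\big(f(t)-f(s)\big),\qquad
\bt_1(f)=\min_{\pm}\int_0^\infty\max\{\pm\dot f(t),0\}\,dt .
\]
The first is the largest backward excursion of $f$. It bounds both overshoot and undershoot. The second is the total backward travel. It equals $\frac12(\TV(f)-|f(0)|)$, and is thus a form of the excess variation of \cite{SP}. We have $\bt_\infty\le\bt_1$, and each vanishes exactly on the monotonic functions. Two further properties follow from the definitions. If $g$ is monotonic, then
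\begin{equation}\label{eq:P1}
\bt_\infty(g+h)\le2\|h\|_\infty,\qquad \bt_1(g+h)\le\TV(h).
\end{equation}
A function that starts and ends at zero must both rise and fall, so
\begin{equation}\label{eq:P2}
f(0)=0\quad\Longrightarrow\quad \|f\|_\infty\le\bt_\infty(f),\qquad \TV(f)=2\bt_1(f).
\end{equation}
For $\nu\in\{1,\infty\}$ and a stabilising $F$, let
\[
\delta_\nu(F)=\sup_{\|\xi_0\|\le1}\ \max_{j\in[p]}\ \bt_\nu(\epsilon_j).
\]
Global monotonicity is the property $\delta_\nu(F)=0$.

\begin{problem}\label{pb1}
For every $\delta>0$, find a stabilising $F$ with $\delta_\nu(F)\le\delta$.
\end{problem}

Our solutions of Problem~\ref{pb1} will in general use very fast or very lightly damped modes. The second problem asks how far this is necessary. For $M>1>\eta>0$ let
\[
\Omega(M,\eta)=\{s\in\C:\ |s|\le M,\ \re s\le-\eta\}.
\]

\begin{problem}\label{pb2}
For large $M$ and small $\eta$, find the order of magnitude of
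\[
\delta^\star_\nu(M,\eta)=\inf\{\delta_\nu(F):\ \sigma(A+BF)\subset\Omega(M,\eta)\}.
\]
\end{problem}

\subsection{Counting the zeros of the subsystems}

We use standard geometric notions \cite{TSH}. The recursion
\[
\V_0=\X,\qquad \V_{a+1}=\{x:\ \exists u,\ Ax+Bu\in\V_a,\ Cx+Du=0\}
\]
converges to the largest output-nulling subspace $\V^\star$. Let $\mathcal R^\star$ be the largest reachability subspace in $\V^\star$. The Jordan structure of the invariant zeros is that of the map induced on $\V^\star/\mathcal R^\star$ by $A+BF$, for any friend $F$ of $\V^\star$. The largest stabilisability output-nulling subspace $\Vg$ is the preimage of the stable modal subspace of this map. The orders $r_i\ge1$ of the zeros at infinity are the integers determined by
\begin{equation}\label{eq:inf}
n-\dim\V_a=\sum_i\min\{a,r_i\}\qquad(a\ge0),
\end{equation}
see \cite{Malabre} and Lemma~\ref{lem:struct} below. Since $[\,C\ \ D\,]$ is surjective and $\V_1=C^{-1}\im D$, there are $p-\rank D$ of them.

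For $I\subseteq[p]$, let $\Sigma_I=(A,B,C_I,D_I)$ be obtained by keeping only the outputs in $I$. It satisfies Assumption~\ref{ass}, and its invariant zeros are among those of $\Sigma$. We denote by
\begin{itemize}
\item $n_+(I)$ the number of its invariant zeros with positive real part, counted with algebraic multiplicity;
\item $s_1(I),\ldots,s_{g(I)}(I)$ the sizes of the Jordan blocks of its invariant zeros on the imaginary axis, conjugate zeros being counted separately;
\item $r_1(I),r_2(I),\ldots$ the orders of its zeros at infinity.
\end{itemize}
For $a\in\{1,2,\ldots,\infty\}$ and $b\in\{0,1,\ldots,\infty\}$, define
\begin{equation}\label{eq:chi}
\chi_{a,b}(I)=n_+(I)+\sum_i\min\{a,r_i(I)\}+\sum_i\min\{b,s_i(I)\},
\end{equation}
with $\chi_{a,b}(\emptyset)=0$, and
\[
d_{a,b}=\max_{I\subseteq[p]}\big(\chi_{a,b}(I)-|I|\big)\ge0,\qquad \K=\{(a,b):\ d_{a,b}=0\}.
\]
These quantities do not change when a value $a\ge n$ or $b\ge n$ is replaced by $n$ or by $\infty$.

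\section{Almost monotonicity: the intuitive idea}

Each output can carry one real exponential of any amplitude without backtracking. For exact monotonicity all other modes must be invisible. Here they only need to be small at the output, and a mode can be small at the output without being small in the state. The signal $M^{-k}e^{-Mt}$ has a $k$-th derivative of order one at the origin, so it can account for the $k$-th derivative in a chain of integrators. In the same way, a small and lightly damped oscillation can have an effect of order one on zero dynamics with which it resonates. No such amplification is available for a zero in the open right half-plane.

If amplitudes of order $M^{-a}+\eta^{b+1}$ are tolerated, this leaves the first $a$ states of each infinite zero chain, the first $b$ states of each imaginary zero chain, and all states associated with open right half-plane zeros. They must be handled by the monotonic modes. The outputs in $I$ have $\chi_{a,b}(I)$ such states and only $|I|$ such modes, which suggests the condition $(a,b)\in\K$.

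\begin{example}\label{ex:run}
Let
\[
A=\begin{bmatrix}-1&0&0\\0&0&1\\0&0&0\end{bmatrix},\quad
B=\begin{bmatrix}1&0\\0&0\\0&1\end{bmatrix},\quad
C=\begin{bmatrix}-2&-1&0\\0&1&0\end{bmatrix},\quad
D=\begin{bmatrix}1&0\\0&0\end{bmatrix}.
\]
The only invariant zero is $1$, and there is a zero of order two at infinity. Since $\dim\Vg=0<n-p$, no feedback is globally monotonic \cite{NTSF}. For $M>1$, however,
\[
F=\begin{bmatrix}0&-\frac1{M+1}&-\frac1{M+1}\\[1mm]0&-M&-(M+1)\end{bmatrix}
\]
gives the closed-loop eigenvalues $-1,-1,-M$ and the errors
\[
\epsilon_1(t)=\epsilon_1(0)e^{-t},\qquad
\epsilon_2(t)=\frac{M\xi_{0,2}+\xi_{0,3}}{M-1}\,e^{-t}-\frac{\xi_{0,2}+\xi_{0,3}}{M-1}\,e^{-Mt}.
\]
By \eqref{eq:P1}, $\delta_\infty(F)\le\delta_1(F)\le\sqrt2/(M-1)$.
\end{example}

\section{Mathematical background}

\subsection{A reduced description of the system}

We first remove $\Vg$ and regard the output as the driving variable. The result is a coarse version of the special coordinate basis of \cite{SS}. We prove it in the form in which it will be used.

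\begin{lemma}\label{lem:nf}
There are a surjective linear map $\Pi:\X\to\bar\X=\X_f\oplus\X_\infty$ with kernel $\Vg$, a map $J$ on $\X_f$ with spectrum in the closed right half-plane, a nilpotent map $N$ on $\X_\infty$, and maps $G:\Y\to\X_f$ and $H:\Y\to\X_\infty$, with the following property. Given $x$ with $\Pi x=(z,w)$, and given $(z',w')\in\bar\X$ and $y\in\Y$, an input $u$ with $\Pi(Ax+Bu)=(z',w')$ and $Cx+Du=y$ exists if and only if
\begin{equation}\label{eq:nf}
z'=Jz+Gy,\qquad Nw'=w+Hy .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\Pi$ be the projection onto $\bar\X=\X/\Vg$, let $q=\dim\bar\X$, and put
\[
\W=\{(\Pi x,\ \Pi(Ax+Bu),\ Cx+Du):\ x\in\X,\ u\in\R^m\}.
\]
An element of $\W$ can be obtained from any representative $x$ of its first component, because a change of $x$ within $\Vg$ is compensated by a friend of $\Vg$. We claim that
\begin{equation}\label{eq:max}
\re\lambda<0,\quad(\bar x,\lambda\bar x,0)\in\W\quad\Longrightarrow\quad\bar x=0 .
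\end{equation}
Suppose $\bar x\ne0$. If $\re\bar x$ and $\ima\bar x$ are dependent, we can scale $\bar x$ to be real and replace $\lambda$ by $\re\lambda$. Take a representative $x$ and a corresponding $u$, both real in that case. Extend a stabilising friend of $\Vg$ by $Fx=u$, and by the conjugate equation in the complex case. Then $\Vg+\spn\{\re x,\ima x\}$ is a stabilisability output-nulling subspace larger than $\Vg$, which is impossible.

Take a real $\lambda<0$ for which $P_\Sigma(\lambda)$ is surjective. The map $(\bar x,\bar x',y)\mapsto(\bar x'-\lambda\bar x,y)$ from $\W$ to $\bar\X\oplus\Y$ is then surjective, and it is injective by \eqref{eq:max}. Hence
\begin{equation}\label{eq:dimW}
\dim\W=q+p,
\end{equation}
and $\W$ is described by $q$ equations $E\bar x'=E_0\bar x+E_1y$. By \eqref{eq:max}, the square pencil $\lambda E-E_0$ is invertible for $\re\lambda<0$. Its real Weierstrass form \cite{Gantmacher} gives \eqref{eq:nf}.
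\end{IEEEproof}

\begin{lemma}\label{lem:struct}
For any data as in Lemma~\ref{lem:nf}, the Jordan blocks of $N$ have sizes $r_i$, and those of $J$ are the Jordan blocks of the invariant zeros in the closed right half-plane. The pairs $(J,G)$ and $(N,H)$ are reachable.
\end{lemma}

\begin{IEEEproof}
Taking $y=0$ in \eqref{eq:nf}, induction on $a$ gives $\V_a=\Pi^{-1}(\X_f\oplus N^a\X_\infty)$. This yields \eqref{eq:inf} with the block sizes of $N$, and also $\V^\star=\Pi^{-1}\X_f$. If $F$ is a friend of $\V^\star$ and $\Pi x=(z,0)$, then $\Pi(A+BF)x=(Jz,0)$. So $J$ is the map induced on $\V^\star/\Vg$, which proves the claim about its blocks.

If $\phi\ne0$, $\phi J=\zeta\phi$ and $\phi G=0$, the non-zero functional $\psi:x\mapsto\phi z$ satisfies $\psi A=\zeta\psi$ and $\psi B=0$, contrary to stabilisability. If $\phi N=0$ and $\phi H=0$, then \eqref{eq:nf} gives $\phi w=0$ for every $x$, so $\phi=0$.
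\end{IEEEproof}

Write $\X_f=\X_+\oplus\X_0$, where $\X_+$ and $\X_0$ are the modal subspaces of $J$ for the open right half-plane and the imaginary axis. Let $N_0$ be the nilpotent part of $J|\X_0$. Over $\C$, $\X_0$ is the sum of generalised eigenspaces $\X_\zeta$, with $\zeta\ne0$ by Assumption~\ref{ass}. On $\X_\zeta$ we have $N_0=J-\zeta\mathbb{I}$, and we denote by $G_\zeta$ the component of $G$ in $\X_\zeta$. Define
\[
\N_{a,b}=N_0^b\X_0\oplus N^a\X_\infty ,
\]
where an infinite power of a nilpotent map is zero. By Lemma~\ref{lem:struct},
\begin{equation}\label{eq:codimN}
\codim\N_{a,b}=\chi_{a,b}([p]).
\end{equation}

Along a trajectory of \eqref{eq:cl}, $\Pi\xi=(z,w)$ satisfies $\dot z=Jz+G\epsilon$ and $N\dot w=w+H\epsilon$. If the trajectory decays exponentially, then
\begin{equation}\label{eq:L}
z(0)=-\int_0^\infty e^{-Jt}G\epsilon(t)\,dt,\qquad w(0)=-\sum_{k\ge0}N^kH\epsilon^{(k)}(0),
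\end{equation}
since $e^{-Jt}$ grows at most polynomially. The component of $z(0)$ in $\X_\zeta$ is
\begin{equation}\label{eq:Lzeta}
-\sum_{k\ge0}\frac1{k!}\,N_0^kG_\zeta\,\hat\epsilon^{(k)}(\zeta).
\end{equation}

\subsection{Assigning the visible modes}

For $\re\mu<0$ and $y\in\C^p$, let
\[
v(\mu,y)=\big((\mu\mathbb{I}-J)^{-1}Gy,\ (\mu N-\mathbb{I})^{-1}Hy\big).
\]
Fix a friend $F_0$ of $\Vg$ such that $A+BF_0$ is stable on $\Vg$.

\begin{lemma}\label{lem:F}
Let the family $(\mu_i,y_i)$, $i\in[q]$, be closed under conjugation, with $\re\mu_i<0$ and with $y_i$ real when $\mu_i$ is real. Suppose that the vectors $v(\mu_i,y_i)$ form a basis of $\bar\X$. Then there is a real $F$ such that the eigenvalues of $A+BF$ are the $\mu_i$ and those of $(A+BF_0)|\Vg$, and
\[
\Pi\xi_0=\sum_i\beta_i\,v(\mu_i,y_i)\quad\Longrightarrow\quad\epsilon(t)=\sum_i\beta_i\,y_i\,e^{\mu_it}.
\]
\end{lemma}

\begin{IEEEproof}
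Choose $x_i$ with $\Pi x_i=v(\mu_i,y_i)$. By Lemma~\ref{lem:nf} there is $u_i$ with $Ax_i+Bu_i-\mu_ix_i\in\Vg$ and $Cx_i+Du_i=y_i$. Make these choices compatibly with conjugation, and set $Fx_i=u_i$ and $F=F_0$ on $\Vg$. Then $F$ is real, and $\Vg$ is $(A+BF)$-invariant and contained in $\ker(C+DF)$. On the quotient, $v(\mu_i,y_i)$ is an eigenvector with eigenvalue $\mu_i$ and output $y_i$.
\end{IEEEproof}

\subsection{Subsystems and Rado's theorem}

For $I\subseteq[p]$, let
\[
\Q_I=\sum_{j\notin I}\big(\langle J,Ge_j\rangle\oplus\langle N,He_j\rangle\big).
\]

\begin{lemma}\label{lem:sub}
For every $\rho<0$, the subspace $\Q_I$ is spanned by the vectors $v(\lambda,e_j)$ with $\lambda\le\rho$ and $j\notin I$. Moreover,
\begin{equation}\label{eq:codim}
\codim(\Q_I+\N_{a,b})=\chi_{a,b}(I).
\end{equation}
\end{lemma}

\begin{IEEEproof}
A functional $(\phi,\psi)$ applied to $v(\lambda,e_j)$ gives the sum of the strictly proper function $\phi(\lambda\mathbb{I}-J)^{-1}Ge_j$ and the polynomial $\psi(\lambda N-\mathbb{I})^{-1}He_j$. The sum vanishes for all $\lambda\le\rho$ if and only if both terms vanish identically. This proves the first claim.

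For $I=\emptyset$, \eqref{eq:codim} follows from reachability. For $I\ne\emptyset$, we first show that $\Pi^{-1}\Q_I=\Vg(\Sigma_I)$. Clearly $\Vg\subseteq\Vg(\Sigma_I)$. If $\Pi x=v(\lambda,e_j)$ with $j\notin I$, some $u$ satisfies $Ax+Bu-\lambda x\in\Vg$ and $C_Ix+D_Iu=0$. So $x\in\Vg(\Sigma_I)$, by \eqref{eq:max} applied to $\Sigma_I$. Conversely, from a point of $\Vg(\Sigma_I)$ a suitable friend generates an exponentially decaying trajectory with $\epsilon_j\equiv0$ for $j\in I$. By \eqref{eq:L}, the image of this point under $\Pi$ lies in $\Q_I$.

Equations \eqref{eq:nf} pass to the quotient $\bar\X/\Q_I$, where they involve only the outputs in $I$. Let $q_I$ be the dimension of this quotient. The induced equations are $q_I$ independent equations, so their solution space has dimension $q_I+|I|$. It contains the space $\W$ of $\Sigma_I$, which has the same dimension by \eqref{eq:dimW}. Hence the two spaces coincide, and the induced maps satisfy Lemma~\ref{lem:nf} for $\Sigma_I$. The image of $\N_{a,b}$ in the quotient is the corresponding subspace for $\Sigma_I$. Now \eqref{eq:codim} is \eqref{eq:codimN} for $\Sigma_I$.
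\end{IEEEproof}

We use Rado's theorem in its defect form.

\begin{lemma}[\cite{Rado,Perfect}]\label{lem:rado}
Let $P_1,\ldots,P_p$ be subsets of a finite-dimensional vector space. The largest size of a linearly independent family that takes at most one element from each $P_j$ is
\[
\min_{I\subseteq[p]}\Big(|I|+\dim\spn\bigcup_{j\notin I}P_j\Big).
\]
\end{lemma}

\begin{remark}\label{rem:link}
Let $\mathcal R_j^\star$ be the largest output-nulling reachability subspace of the system without its $j$-th output. The decomposition of $\mathcal R^\star_j$ given in \cite{NTSF} shows that $\Pi\mathcal R_j^\star$ is spanned by the vectors $v(\lambda,e_j)$. Hence $(a,b)\in\K$ if and only if
\[
\dim\Big(\Pi^{-1}\N_{a,b}+\sum_{j\in S}\mathcal R_j^\star\Big)\ge n-p+|S|\qquad\text{for all }S\subseteq[p].
\]
For $a=b=\infty$ we have $\Pi^{-1}\N_{a,b}=\Vg$, and these are the conditions of \cite{NTSF}.
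\end{remark}

\section{Solution to Problem~\ref{pb1}}

\subsection{The obstruction}

We begin with estimates of Markov--Bernstein type.

\begin{lemma}\label{lem:markov}
There is a constant $c_n$, depending only on $n$, with the following property. Let $\hat f$ be a strictly proper rational function with at most $n$ poles, counted with multiplicity, all in $\Omega(M,\eta)$. Let $f(0)=0$, let $\zeta\ne0$ be imaginary, and let $0\le k\le n$. Then
\[
|f^{(k)}(0)|\le c_nM^k\|f\|_\infty,\qquad
|\hat f^{(k)}(\zeta)|\le c_n\eta^{-k}\min\Big\{\frac{\|f\|_\infty}{\eta},\ \frac{\TV(f)}{|\zeta|}\Big\}.
\]
\end{lemma}

\begin{IEEEproof}
Let $R=P/Q$, where $\deg P\le n$ and $Q(\theta)=\prod_{i=1}^n(1-\alpha_i\theta)$ with $|\alpha_i|\le1$. Suppose that $|R|\le1$ on $[1,2]$. Then $|P|\le3^n$ on $[1,2]$. By the equivalence of norms on polynomials of degree at most $n$, $|P|$ is bounded on $|\theta|\le1/2$ by a constant depending only on $n$. On the same disc $|Q|\ge2^{-n}$. Cauchy's estimates therefore give $|R^{(k)}(0)|\le c_n$ for $k\le n$.

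We apply this, after scaling, to two functions. The first is
\[
R(\theta)=\frac M\theta\,\hat f\Big(\frac M\theta\Big)=\sum_{k\ge0}f^{(k)}(0)M^{-k}\theta^k .
\]
It has the required form because the poles of $\hat f$ have modulus at most $M$, and $|R|\le\|f\|_\infty$ for $\theta>0$. The second is $R(\theta)=\hat f(\zeta+\eta\theta)$, whose poles have real part at most $-1$. On $[1,2]$ it is bounded by $\|f\|_\infty/\eta$. It is also bounded there by $\TV(f)/|\zeta|$, because $s\hat f(s)$ is the transform of $\dot f$.
\end{IEEEproof}

\begin{proposition}\label{prop:low}
There is $c>0$, depending only on $\Sigma$, with the following property. Let $a\ge1$ and $b\ge0$ be finite, and let $\sigma(A+BF)\subset\Omega(M,\eta)$. Then there is a subspace of $\X$ of dimension $d_{a,b}$ on which, for $\nu\in\{1,\infty\}$,
\[
\max_j\ \bt_\nu(\epsilon_j)\ \ge\ c\,\min\{M^{1-a},\ \eta^{\,b-1/\nu}\}\,\|\xi_0\| .
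\]
\end{proposition}

\begin{IEEEproof}
We may assume $a,b\le n$, since reducing a larger value to $n$ leaves $d_{a,b}$ unchanged and strengthens the claim. Only finitely many pairs $(a,b)$ and sets $I$ then occur, so the constants below depend only on $\Sigma$.

Choose $I$ with $\chi_{a,b}(I)-|I|=d_{a,b}$, and let $\mathcal U=\Pi^{-1}(\Q_I+\N_{a,b})$. By \eqref{eq:codim}, $\dim\mathcal U^\perp=\chi_{a,b}(I)$. The states $\xi_0\in\mathcal U^\perp$ with $\epsilon_j(0)=0$ for all $j\in I$ thus form a subspace of dimension at least $d_{a,b}$. Take such a state. Its norm is its distance from $\mathcal U$. It is therefore at most a constant times the norm of any vector congruent to $\Pi\xi_0$ modulo $\Q_I+\N_{a,b}$.

We obtain such a vector from \eqref{eq:L} and \eqref{eq:Lzeta}. The terms containing $\epsilon_j$ with $j\notin I$ lie in $\Q_I$. The terms containing $N^k$ with $k\ge a$, or $N_0^k$ with $k\ge b$, lie in $\N_{a,b}$. Discard all of these. The remaining integral in $\X_+$ is bounded by a constant times $\sum_{j\in I}\|\epsilon_j\|_\infty$. Hence
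\[
\|\xi_0\|\le c'\sum_{j\in I}\Big(\|\epsilon_j\|_\infty+\sum_{k<a}|\epsilon_j^{(k)}(0)|+\sum_\zeta\sum_{k<b}|\hat\epsilon_j^{(k)}(\zeta)|\Big).
\]
Since $\epsilon_j(0)=0$ for $j\in I$, Lemma~\ref{lem:markov} and \eqref{eq:P2} give
\[
\|\xi_0\|\le c''\big(M^{a-1}+\eta^{1/\nu-b}\big)\max_{j\in I}\bt_\nu(\epsilon_j),
\]
which is the claim.
\end{IEEEproof}

\subsection{Computation of the feedback}

We treat infinity and the imaginary zeros together, and call them the \emph{boundary zeros}. To each of them we attach a space $\mathcal Z$, a nilpotent map $Z$ on it, a map $K:\Y\to\mathcal Z$, a depth $k_0$, a large parameter $\tau$, and exponents $\mu_l$ and weights $\gamma_l$ for $l\in[n]$:
\[
\begin{array}{c|ccccccc}
&\mathcal Z&Z&K&k_0&\tau&\mu_l&\gamma_l\\ \hline
\infty&\X_\infty&N&H&a&M&-M/l&-1\\
\zeta&\X_\zeta&N_0&G_\zeta&b&1/\eta&\zeta-l\eta&-l\eta
\end{array}
\]
In both cases, expanding the resolvent gives, for fixed $y$ and as $\tau\to\infty$,
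\begin{equation}\label{eq:exp}
\gamma_l\,v(\mu_l,y)=\sum_{k\ge0}\Big(-\frac\tau l\Big)^kZ^kKy+O(1/\tau),
\end{equation}
where the remainder consists of the components outside $\mathcal Z$.

Choose a Jordan basis $\{Z^ku_\alpha:\ 0\le k<\ell_\alpha\}$ of $\mathcal Z$. By reachability, $\im K+\im Z=\mathcal Z$. So there are vectors $y_\alpha$ with $Ky_\alpha-u_\alpha\in\im Z$. We take these choices to be real at infinity, and conjugate at conjugate zeros. Let $X(\tau)$ be the matrix with columns
\[
\gamma_l\,v(\mu_l,y_\alpha),\qquad \ell_\alpha>k_0,\quad 1\le l\le\ell_\alpha-k_0 .
\]
Let $U$ be the basis matrix of $Z^{k_0}\mathcal Z$ with columns $Z^ku_\alpha$, $k_0\le k<\ell_\alpha$. The two matrices have the same number of columns. If $Z^{k_0}=0$ they are empty, and this boundary zero plays no further part.

\begin{lemma}\label{lem:block}
For large $\tau$ there is an invertible matrix $T(\tau)$ such that
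\[
\|T(\tau)^{-1}\|=O(\tau^{-k_0}),\qquad X(\tau)T(\tau)^{-1}=U+O(1/\tau).
\]
\end{lemma}

\begin{IEEEproof}
The vector $Z^iKy_\alpha$ equals $Z^iu_\alpha$ plus a combination of basis vectors $Z^{i'}u_{\alpha'}$ with $i'>i$. By \eqref{eq:exp}, the coordinate of the column $(\alpha,l)$ along $Z^ku_{\alpha'}$ is therefore $(-\tau/l)^k+O(\tau^{k-1})$ if $\alpha'=\alpha$, and $O(\tau^{k-1})$ otherwise.

Let $T(\tau)$ be the square matrix of the coordinates with $k\ge k_0$. Then
\[
T(\tau)=\diag(\tau^k)\,\big(T_0+O(1/\tau)\big),
\]
where $T_0$ is block diagonal with blocks $[(-1/l)^k]_{k,l}$. Each block is a Vandermonde matrix with distinct non-zero nodes, up to a scaling of its columns. So $T_0$ is invertible, and the first estimate follows. All the other coordinates of $X(\tau)$, including those outside $\mathcal Z$, are $O(\tau^{k_0-1})$. Thus $X(\tau)=UT(\tau)+O(\tau^{k_0-1})$, which gives the second estimate.
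\end{IEEEproof}

\begin{proposition}\label{prop:up}
Let $a\in\{1,\ldots,\infty\}$, $b\in\{0,\ldots,\infty\}$ and $\rho<0$. There are real numbers $\lambda_1,\ldots,\lambda_p\le\rho$ and positive constants $c,M_0,\eta_0$ with the following property. For all $M\ge M_0$ and $\eta\le\eta_0$ there are a matrix $F$ with $\sigma(A+BF)\subset\Omega(M,\eta)$ and a subspace $\mathcal L$ of codimension $d_{a,b}$ such that, for $\xi_0\in\mathcal L$,
\[
\epsilon_j(t)=\beta_je^{\lambda_jt}+h_j(t),\qquad j\in[p],
\]
where $|\beta_j|\le c\|\xi_0\|$ and
\[
\|h_j\|_\infty\le c\,(M^{-a}+\eta^{b+1})\|\xi_0\|,\qquad \TV(h_j)\le c\,(M^{-a}+\eta^{b})\|\xi_0\| .
\]
\end{proposition}

\begin{IEEEproof}
Let $q'=\dim\bar\X/\N_{a,b}$, and let $P_j$ be the image in this quotient of $\{v(\lambda,e_j):\lambda\le\rho\}$. By Lemma~\ref{lem:sub}, the sets $P_j$ with $j\notin I$ span a space of dimension $q'-\chi_{a,b}(I)$. Lemma~\ref{lem:rado} then provides $q'-d_{a,b}$ vectors $v(\lambda_j,e_j)$, with distinct indices $j$, that are independent modulo $\N_{a,b}$. Let $V$ be the matrix they form. For the unused indices put $\lambda_j=\rho$ and $\beta_j=0$. All the $P_j$ together span the quotient. We can therefore choose a matrix $V'$ of $d_{a,b}$ further vectors of the form $v(\lambda,e_j)$, $\lambda\le\rho$, that completes $V$ to a basis modulo $\N_{a,b}$. Neither $V$ nor $V'$ depends on $M$ or $\eta$.

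Index the matrices of Lemma~\ref{lem:block} by the boundary zeros, and form
\[
\Gamma=\big[\,V\ \ V'\ \ X_\infty T_\infty^{-1}\ \ X_{\zeta_1}T_{\zeta_1}^{-1}\ \ \cdots\,\big].
\]
Then
\[
\Gamma=\big[\,V\ \ V'\ \ U_\infty\ \ U_{\zeta_1}\ \ \cdots\,\big]+O(M^{-1}+\eta).
\]
The constant matrix on the right is invertible, because the columns of $U_\infty,U_{\zeta_1},\ldots$ form a basis of $\N_{a,b}$. So $\Gamma^{-1}$ exists and is uniformly bounded for $M\ge M_0$ and $\eta\le\eta_0$. In particular, the columns of $V,V',X_\infty,X_{\zeta_1},\ldots$ form a basis of $\bar\X$, and Lemma~\ref{lem:F} yields a real $F$. The closed-loop eigenvalues are the numbers $-M/l$ and $\zeta-l\eta$, together with finitely many fixed stable numbers. They all lie in $\Omega(M,\eta)$ once $M_0$ is large enough and $\eta_0$ small enough.

Let $\mathcal L$ consist of the states $\xi_0$ for which $\Pi\xi_0$ has no component along the columns of $V'$. It has codimension $d_{a,b}$. For $\xi_0\in\mathcal L$, the vector $\Gamma^{-1}\Pi\xi_0$ is $O(\|\xi_0\|)$. Its entries associated with $V$ are the $\beta_j$. By Lemma~\ref{lem:block}, the coefficients of $\Pi\xi_0$ along the columns of $X_\infty$ are $O(M^{-a}\|\xi_0\|)$, and those along the columns of $X_\zeta$ are $O(\eta^b\|\xi_0\|)$.

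Taking the weights $\gamma_l$ into account, Lemma~\ref{lem:F} shows that $h_j$ is a sum of at most $n$ terms of two kinds. The terms $e^{-Mt/l}$ have amplitude $O(M^{-a}\|\xi_0\|)$. The terms $e^{(\zeta-l\eta)t}$ have amplitude $O(\eta^{b+1}\|\xi_0\|)$. Finally, $e^{\mu t}$ has supremum norm $1$ and total variation $|\mu|/|\re\mu|$. This variation is $1$ for the first kind and $O(1/\eta)$ for the second.
\end{IEEEproof}

\subsection{The solvability conditions}

Recall that $g(I)$ is the number of Jordan blocks of the imaginary zeros of $\Sigma_I$. It is the sum of their geometric multiplicities. Define
\[
d^{(\infty)}=\max_{I\subseteq[p]}\big(n_+(I)-\rank D_I\big),\qquad
d^{(1)}=\max_{I\subseteq[p]}\big(n_+(I)+g(I)-\rank D_I\big),
\]
where the empty set contributes zero.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold. Problem~\ref{pb1} is solvable for $\nu=\infty$ if and only if
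\begin{equation}\label{eq:c0}
n_+(I)\le\rank D_I\qquad\text{for all }I\subseteq[p],
\end{equation}
and for $\nu=1$ if and only if
\begin{equation}\label{eq:c1}
n_+(I)+g(I)\le\rank D_I\qquad\text{for all }I\subseteq[p].
\end{equation}
More precisely, for $\nu\in\{1,\infty\}$:
\begin{itemize}
\item[(i)] for every $\delta>0$ there are a stabilising $F$ and a subspace of codimension $d^{(\nu)}$ on which $\max_j\bt_\nu(\epsilon_j)\le\delta\|\xi_0\|$;
\item[(ii)] there is $c>0$ such that every stabilising $F$ admits a subspace of dimension $d^{(\nu)}$ on which $\max_j\bt_\nu(\epsilon_j)\ge c\|\xi_0\|$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
The system $\Sigma_I$ has $|I|-\rank D_I$ zeros at infinity. So \eqref{eq:chi} gives $d^{(\infty)}=d_{1,0}$ and $d^{(1)}=d_{1,1}$. Take $(a,b)=(1,0)$ if $\nu=\infty$, and $(a,b)=(1,1)$ if $\nu=1$. Proposition~\ref{prop:up} and \eqref{eq:P1} bound the backtracking on $\mathcal L$ by $O(M^{-1}+\eta)\|\xi_0\|$, which proves (i). Every stable spectrum lies in some $\Omega(M,\eta)$, and for these pairs the minimum in Proposition~\ref{prop:low} equals $1$. This proves (ii). Hence Problem~\ref{pb1} is solvable exactly when $d^{(\nu)}=0$.
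\end{IEEEproof}

\begin{corollary}\label{cor:sp}
Let Assumption~\ref{ass} hold. Problem~\ref{pb1} is solvable for $\nu=\infty$ if $\Sigma$ has no invariant zero in the open right half-plane, and for $\nu=1$ if it has none in the closed right half-plane. When $D=0$, these conditions are also necessary.
\end{corollary}

\begin{IEEEproof}
The zeros of $\Sigma_I$ are zeros of $\Sigma$, which gives sufficiency. For necessity take $I=[p]$.
\end{IEEEproof}

In Proposition~\ref{prop:up} the rate $\rho$ is arbitrary, and the error does not peak as $M\to\infty$ and $\eta\to0$ with $\rho$ fixed. If \eqref{eq:c0} holds and there are no imaginary zeros, all visible modes are at least as fast as $e^{\rho t}$ for large $M$. Arbitrarily small backtracking is then compatible with any convergence rate of the tracking error.

\begin{remark}
When \eqref{eq:c0} or \eqref{eq:c1} fails, the resulting lower bound is not specific to static feedback. Consider any control law that produces, from each $\xi_0$, a continuously differentiable input with $\xi(t)\to0$ and $\epsilon(t)\to0$. Suppose that $\xi_0\mapsto\epsilon(0)$ is continuous and odd, as it is when the input depends linearly on $\xi_0$. With $I$ and $\mathcal U$ as in the proof of Proposition~\ref{prop:low}, we have $\dim\mathcal U^\perp>|I|$. The Borsuk--Ulam theorem gives a unit vector $\xi_0\in\mathcal U^\perp$ with $\epsilon_j(0)=0$ for $j\in I$. Now work modulo $\Q_I+\N_{1,b}$, with $b\le1$. There $w(0)$ vanishes by \eqref{eq:nf}, and the component in $\X_+$ is still given by \eqref{eq:L}. For $b=1$, the component in $\X_\zeta$ is given by the improper integrals $\int_0^\infty e^{-\zeta t}\epsilon_j\,dt$, $j\in I$, which are bounded by $\TV(\epsilon_j)/|\zeta|$. By \eqref{eq:P2}, $\max_j\bt_\nu(\epsilon_j)$ is at least a positive constant that depends only on $\Sigma$.
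\end{remark}

\begin{example}
In Example~\ref{ex:run}, neither single-output subsystem has a finite zero, and $n_+(\{1,2\})=1=\rank D$. So \eqref{eq:c1} holds. A minimal realisation of $\diag\{1,(s-1)/(s+1)^3\}$ has the same $D$ and the same finite and infinite zeros, but it violates \eqref{eq:c0} for $I=\{2\}$. The zeros of the full system therefore do not decide the problem.

For a minimal realisation of $(s^2+1)/(s+1)^3$, condition \eqref{eq:c0} holds and \eqref{eq:c1} fails. The worst-case ripple can be made as shallow as desired, but the total backward travel cannot be made small.
\end{example}

\section{Solution to Problem~\ref{pb2}}

The bounds of Propositions~\ref{prop:low} and \ref{prop:up} match. Define
\[
\varphi_\nu(M,\eta)=\min\Big\{1,\ \min_{(a,b)\in\K}\ \max\{M^{-a},\ \eta^{\,b+1-1/\nu}\}\Big\},
\]
with $\varphi_\nu=1$ if $\K$ is empty. The inner minimum can be restricted to the finitely many pairs in which each of $a$ and $b$ is either less than $n$ or infinite.

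\begin{theorem}\label{th:order}
Let Assumption~\ref{ass} hold. There are $M_0$ and $\eta_0>0$ such that, for $\nu\in\{1,\infty\}$ and uniformly in $M\ge M_0$ and $0<\eta\le\eta_0$,
\[
\delta^\star_\nu(M,\eta)\asymp\varphi_\nu(M,\eta).
\]
\end{theorem}

\begin{IEEEproof}
A fixed stabilising feedback gives $\delta_\nu^\star=O(1)$. For $(a,b)\in\K$, Proposition~\ref{prop:up} applies with $\mathcal L=\X$. Together with \eqref{eq:P1} it gives $\delta^\star_\nu=O(M^{-a}+\eta^{b+1-1/\nu})$. Only finitely many pairs are needed, so $\delta^\star_\nu=O(\varphi_\nu)$.

For the lower bound, fix $M$ and $\eta$ and assume $\varphi=\varphi_\nu(M,\eta)>0$. Let $a\ge1$ be the least integer with $M^{-a}<\varphi$, and let $b\ge0$ be the least integer with $\eta^{b+1-1/\nu}<\varphi$. By the definition of $\varphi$, $(a,b)\notin\K$, so $d_{a,b}\ge1$. The minimality of $a$ and $b$, together with $\varphi\le1$, gives $M^{1-a}\ge\varphi$ and $\eta^{b-1/\nu}\ge\varphi$. Proposition~\ref{prop:low} now shows that $\delta_\nu(F)\ge c\varphi$ for every admissible $F$, with $c$ independent of $a$, $b$, $M$ and $\eta$.
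\end{IEEEproof}

\begin{corollary}\label{cor:tri}
Let Assumption~\ref{ass} hold, and let $\Sigma$ have no invariant zero on the imaginary axis. For $M\ge M_0$ and $\eta\le\eta_0$, exactly one of the following holds, for both values of $\nu$ at once:
\begin{itemize}
\item[(i)] condition \eqref{eq:c0} fails, and $\delta_\nu^\star\asymp1$;
\item[(ii)] there is a largest integer $a$ such that
\[
n_+(I)+\sum_i\min\{a,r_i(I)\}\le|I|\qquad\text{for all }I\subseteq[p],
\]
it satisfies $1\le a\le p$, and $\delta^\star_\nu\asymp M^{-a}$;
\item[(iii)] a globally monotonic feedback exists, and $\delta^\star_\nu=0$.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
Here $\chi_{a,b}$ does not depend on $b$. The displayed inequalities become stronger as $a$ grows, and for $a=1$ they are \eqref{eq:c0}. If they hold for $a=p+1$, then every $r_i(I)$ is at most $p$, so they hold for $a=\infty$. In that case Proposition~\ref{prop:up} gives a feedback with all $h_j=0$. The other two cases follow from Theorem~\ref{th:order}.
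\end{IEEEproof}

For such systems, therefore, backtracking of order $o(M^{-p})$ is possible only if it can be removed altogether. In Example~\ref{ex:run} the inequality for $a=2$ fails at $I=\{2\}$, so the order $1/M$ found there is optimal. The next example shows that every exponent allowed by Corollary~\ref{cor:tri} occurs, and that bandwidth and damping can be traded against each other.

\begin{example}
Let $\Theta$ be the $p\times p$ matrix with all entries equal to $1/p$. For integers $\alpha\ge1$ and $\beta\ge0$, consider a minimal realisation of
\[
\mathbb{I}-\Theta+\frac{(s^2+1)^\beta}{(s+1)^{2\beta+\alpha}}\,\Theta .
\]
Since $\Theta$ is an orthogonal projection of rank one, there is one zero at infinity, of order $\alpha$. If $\beta\ge1$, there is also one Jordan block of size $\beta$ at each of $\pm\mathrm i$. At these zeros the transfer matrix equals $\mathbb{I}-\Theta$, any $p-1$ rows of which are independent. So no proper subsystem has a zero at infinity or in the closed right half-plane, and
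\[
(a,b)\in\K\iff\min\{a,\alpha\}+2\min\{b,\beta\}\le p .
\]
With $\beta=0$ and $\alpha=p+1$ we obtain $\delta^\star_\nu\asymp M^{-p}$. Appending decoupled channels $y_j=u_j$ leaves the exponent unchanged, so every exponent between $1$ and the number of outputs is realised.

With $p=3$, $\alpha=4$ and $\beta=2$, the maximal elements of $\K$ are $(3,0)$ and $(1,1)$. Hence
\[
\delta^\star_\infty\asymp\min\{M^{-3}+\eta,\ M^{-1}+\eta^2\},\qquad \delta^\star_1\asymp M^{-1}+\eta .
\]
The two terms of the minimum describe different designs. In the first, all three monotonic modes serve the zero at infinity. In the second, two of them are given to the imaginary zeros.
\end{example}

\section{The discrete-time case}\label{sec:disc}

Now let $x(t+1)=Ax(t)+Bu(t)$. Stability refers to the open unit disc, and the point $1$ replaces the origin in Assumption~\ref{ass}. In the definition of $\bt_1$, a sum of increments replaces the integral. In \eqref{eq:chi}, $n_+(I)$ counts the zeros of modulus greater than one, and the $s_i(I)$ refer to the zeros on the unit circle. Let $\delta^\star_\nu(\eta)$ be the infimum of $\delta_\nu(F)$ over the matrices $F$ for which $A+BF$ has spectral radius at most $1-\eta$.

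\begin{theorem}\label{th:disc}
Let the discrete-time form of Assumption~\ref{ass} hold, and let $\eta$ be sufficiently small. If $(\infty,0)\notin\K$, then $\delta^\star_\nu(\eta)\asymp1$. Otherwise, let $b\in\{0,1,\ldots,\infty\}$ be the largest value with $(\infty,b)\in\K$. Then $\delta^\star_\nu(\eta)\asymp\eta^{\,b+1-1/\nu}$.
\end{theorem}

\begin{IEEEproof}
Lemmas~\ref{lem:nf}--\ref{lem:sub} hold with the same proofs, once the stability region is changed, $\mu^t$ replaces $e^{\mu t}$, and $\lambda$ ranges over a subinterval of $(0,1)$. Formula \eqref{eq:L} becomes
\[
z(0)=-\sum_{t\ge0}J^{-t-1}G\epsilon(t),\qquad w(0)=-\sum_{k\ge0}N^kH\epsilon(k),
\]
and \eqref{eq:Lzeta} holds with $\hat\epsilon(s)=\sum_{t\ge0}\epsilon(t)s^{-t-1}$.

For the lower bound, let $f(0)=0$ and put $R(\theta)=\hat f(\zeta(1+\eta\theta))$. This function has no poles in $|\theta|<1$. On $[1,2]$ it is bounded by $\|f\|_\infty/\eta$. It is also bounded there by $\TV(f)/|\zeta-1|$, because $(s-1)\hat f(s)$ is the transform of the increments of $f$. So the second estimate of Lemma~\ref{lem:markov} holds with $|\zeta-1|$ in place of $|\zeta|$. The first is replaced by $|f(k)|\le\|f\|_\infty$. The proof of Proposition~\ref{prop:low}, with $a=n$, then gives $\delta^\star_\nu(\eta)\ge c\min\{1,\eta^{b'-1/\nu}\}$ for every finite $b'$ with $(\infty,b')\notin\K$. Take $b'=0$ in the first case of the theorem, and $b'=b+1$ in the second if $b$ is finite.

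For the upper bound, a fixed stabilising feedback settles the first case. In the second, use Proposition~\ref{prop:up} with $a=\infty$, $\mu_l=\zeta(1-l\eta)$, $\gamma_l=-l\eta\zeta$ and $Z=N_0/\zeta$, making real choices at $\zeta=-1$. Then \eqref{eq:exp} holds unchanged. The sequence $\mu_l^t$ has supremum norm $1$ and total variation $|1-\mu_l|/(1-|\mu_l|)=O(1/\eta)$, so the rest of the proof applies.
\end{IEEEproof}

In discrete time, then, a zero at infinity is as restrictive as a finite zero outside the unit circle. If there is no zero on the circle, arbitrarily small backtracking is possible only when exact global monotonicity is.

\section*{Concluding remarks}

Under the standard tracking assumptions, we have characterised the systems for which state feedback can make the tracking error almost monotonic from all initial states. We have also found the exact order of what remains when the closed-loop spectrum is constrained. Both answers depend only on the finite and infinite zero structure of the output subsystems. Two questions are left open.
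\begin{itemize}
\item When the conditions of Theorem~\ref{th:main} fail, we know that the infimum of $\delta_\nu(F)$ is positive, and in how many directions backtracking is unavoidable. We do not know the value of the infimum.
\item Theorem~\ref{th:order} constrains the closed-loop eigenvalues. A constraint on $\|F\|$ implies one on their modulus, so our lower bounds carry over. We do not expect them to be sharp in that setting.
\end{itemize}

\end{document}
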